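\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\pa}{\mathscr{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\hat p_{M,n}}

\begin{document}

\title{\textbf{SIRUS in High Dimension: Exact Conditions and Rates for the Consistency of Rule Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SIRUS extracts a short list of rules from a random forest by keeping the paths that occur most often in its trees. B\'enard, Biau, Da Veiga and Scornet justify it by a limit theorem for the path frequencies, in fixed dimension and without a rate. We prove finite-sample bounds that are uniform over all paths and hold in every dimension $p$, for subsampling with or without replacement. Over nondegenerate distributions with a gap between the optimal cuts and the others, consistency holds exactly when the number of trees $M$ diverges and the subsample size $a$ satisfies $\log p\ll a\ll n$. Stability needs no gap: the variances of all the frequencies add up to $O(1/M+a/n+\log(2p)/a)$. For a fixed distribution, the mean squared error is $O(1/M+a/n+1/a)$, and this order is attained. We also show that the original limit theorem needs one more hypothesis, since it can fail when the theoretical tree reaches a pure node.
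\end{abstract}

\section{Introduction}

A list of rules is useful to a practitioner only if a second sample from the same population would produce nearly the same list. The SIRUS algorithm of \citet{sirus} was designed for this purpose. It grows $M$ trees, each on $a$ of the $n$ observations and with cuts restricted to empirical quantiles. It then keeps the paths $\pa$ whose frequency $\hp(\pa)$ in the forest exceeds a threshold.

Theorem 1 of \citet{sirus} states that $\hp(\pa)$ converges in probability to a population quantity $p^\star(\pa)$ when $M\to\infty$, $a\to\infty$ and $a/n\to0$. The distribution is fixed, the input has a positive density with regular marginals, and subsampling is without replacement. This leaves several questions open. The theorem gives no rate, and hence no guidance on $a$. It does not say whether its conditions are needed. It also says nothing about a large dimension $p$, although the main case study of that paper has $590$ variables for $1567$ observations.

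This article answers these questions. Theorem \ref{th1} is a finite-sample bound, uniform over paths, in which the dimension enters only through $\log(2p)/a$. Theorem \ref{th2} gives the mean squared error $O(1/M+a/n+1/a)$ for a fixed distribution. Theorem \ref{th3} provides the corresponding lower bounds. Together they show (Corollary \ref{cor1}) that the exact conditions for consistency are
\begin{equation}\label{eq:exact}
M_n\to\infty,\qquad \frac{a_n}{n}\to0,\qquad \frac{\log p_n}{a_n}\to0 .
\end{equation}
No density is assumed. On the other hand, we assume some noise in the labels, which \citet{sirus} do not. An assumption of this kind cannot be avoided: Theorem \ref{th3} includes a counterexample to their statement in which a node is pure.

Section \ref{sec:rel} discusses earlier work and Section \ref{sec:algo} recalls the algorithm. The results are stated in Section \ref{sec:th}, and Section \ref{sec:ccl} concludes. The theorems are proved in the appendices.

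\section{Related Work}\label{sec:rel}

The closest results are the theorem of \citet{sirus} and its counterpart for regression \citep{sirusreg}. Both are qualitative and in fixed dimension, and we know of no later rate or high-dimensional guarantee for SIRUS. The idea of resolving population ties by the limit law of the empirical criterion comes from the first of these papers. \citet{behr} also study the prevalence of paths in a forest, in order to recover interactions in a Boolean model.

When each tree depends only on its own subsample, drawn without replacement, a selection frequency is an incomplete U-statistic and has variance $O(1/M+a/n)$ \citep{mentch}. \citet{sun} give exponential bounds of the same kind for bagged feature selection, sharp in the worst case over base selectors, and \citet{adrian} treat the deletion of one observation. These results do not apply to SIRUS, because all its trees share quantiles computed from the whole sample. The U-statistic step in \citet{sirus} does not account for this dependence. It is the main difficulty when $p$ is large, since replacing one observation may then change some bin of almost every other observation. That the full bootstrap leaves a random limit near a tie is known in other problems \citep{buhlmann,huggins}.

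Several of our tools are borrowed. The representation of CART by orthonormal stumps is that of \citet{klusowski}. As a proof device we draw cuts by the exponential mechanism of \citet{mcsherry}, which \citet{friedman} applied to trees. Our bound on near ties uses the exchangeable pairs of \citet{stein}, in place of the Gaussian integration by parts that is standard for Gibbs measures \citep{chatterjee}. Related anti-concentration bounds for Gaussian vectors under pairwise conditions appear in \citet{belloni} and in the preprint arXiv:2612.44832. Finally, we use the central limit theorem over rectangles of \citet{cckk26}.

\section{SIRUS Algorithm}\label{sec:algo}

Let $\Dn=\{(\bX_i,Y_i):1\le i\le n\}$ consist of independent copies of $(\bX,Y)\in\R^p\times\{0,1\}$, and let $\eta(\mathbf x)=\P(Y=1\mid \bX=\mathbf x)$. We fix a number of quantiles $q\ge2$ and an arbitrary depth $d\ge1$.

\paragraph{Rule generation.}
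For $1\le r<q$, let $q_r^{\star(j)}=\inf\{x:\P(X^{(j)}\le x)\ge r/q\}$, and let $\hat q_{n,r}^{(j)}$ be its empirical version, computed from all of $\Dn$. The theoretical and empirical bins are
\[
B_i^{(j)}=1+\#\{r:X_i^{(j)}\ge q_r^{\star(j)}\},\qquad
\hat B_i^{(j)}=1+\#\{r:X_i^{(j)}\ge \hat q_{n,r}^{(j)}\}.
\]
Put $Z_i=(B_i,Y_i)$ and $\hat Z_i=(\hat B_i,Y_i)$, and let $P$ be the law of the generic pair $Z=(B,Y)$. A \emph{cell of order $m$} is a nonempty subset of $\{1,\dots,q\}^p$ defined by at most $m$ constraints of the form $b^{(j)}\le r$ or $b^{(j)}>r$. A cut $(j,r)$ is \emph{admissible} for a cell if it divides the cell into two nonempty parts.

The randomness $\Theta$ of a tree is independent of $\Dn$. It includes a list $I=(I_1,\dots,I_a)$ of $a\le n$ indices, drawn uniformly with or without replacement. It also includes, independently of $I$, a family $\Theta^{(V)}$ that assigns \texttt{mtry} eligible variables to each position in the binary tree. The \emph{candidates} at a node are its admissible cuts along eligible variables. The tree is grown to depth $d$ on $\hat Z_{I_1},\dots,\hat Z_{I_a}$, by choosing at each node a candidate that maximizes the CART criterion, that is, the decrease in the empirical variance of $Y$. A node without candidates is a leaf. Ties, children without observations, and nodes where the criterion vanishes identically may be handled by any rule that depends only on $\Theta$ and $\hat Z_{I_1},\dots,\hat Z_{I_a}$.

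\paragraph{Rule selection.}
A path lists the triplets $(j,r,\text{side})$ that lead to a node. Let $\Pi$ be the set of paths with $1$ to $d$ cuts. Our results hold whether or not paths that differ only by the order of their cuts are identified. If $T(\Theta,\Dn)\subset\Pi$ is the set of paths of the tree, then
\[
\hp(\pa)=\frac1M\sum_{m=1}^M\one_{\pa\in T(\Theta_m,\Dn)},\qquad
p_n(\pa)=\P\big(\pa\in T(\Theta,\Dn)\mid\Dn\big),
\]
where the $\Theta_m$ are independent copies of $\Theta$. SIRUS selects $\hat\pa_{M,n,p_0}=\{\pa:\hp(\pa)>p_0\}$. We study this list before the post-treatment that removes linearly dependent rules.

\paragraph{Stability.}
Let $\hat S_{M,n,p_0}$ be the Dice--S\o rensen index of the lists obtained in two independent runs on two independent samples. It equals $1$ exactly when the two lists coincide.

\section{Theoretical Analysis of Stability}\label{sec:th}

\paragraph{Empirical algorithm.}
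It is convenient to work with a signed square root of the criterion. An \emph{oriented cut} $k$ of a cell $H$ is an admissible cut together with an ordering $(H^+,H^-)$ of its two parts. For a law $Q$ on $\{1,\dots,q\}^p\times\{0,1\}$, its \emph{score} is
\begin{equation}\label{eq:score}
\Lambda_{H,k}(Q)=\sqrt{\frac{Q(H^+)Q(H^-)}{Q(H)}}\,\Big(\E_Q[Y\mid H^+]-\E_Q[Y\mid H^-]\Big).
\end{equation}
Let $Q_I$ be the empirical law of $\hat Z_{I_1},\dots,\hat Z_{I_a}$. The CART criterion is $\Lambda_{H,k}(Q_I)^2/Q_I(H)$, so the tree maximizes $\Lambda_{H,k}(Q_I)$ over the oriented candidates. From now on, candidates are oriented.

\paragraph{Theoretical algorithm.}
Let $\xi_{H,k}(z)$ be the derivative of $\Lambda_{H,k}$ at $P$ in the direction $\delta_z-P$. Let $\G$ be a centered Gaussian process indexed by functions of $z$, with covariance $\mathrm{Cov}_P$, independent of $\Theta$. A candidate is \emph{optimal} if it maximizes $\Lambda_{H,k}(P)$ among the candidates at its node. The theoretical tree chooses at each node the optimal candidate with the largest $\G\xi_{H,k}$, and $p^\star(\pa)$ is the probability that it contains $\pa$. Under the assumptions of either theorem below, this choice is almost surely unique.

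This is the $p^\star$ of \citet[Definitions 1 and 2]{sirus}. Indeed, if the optimal score is positive, the limiting differences between tied criteria are a positive multiple of the $\G(\xi_{H,k}-\xi_{H,k'})$. If it is zero, the limiting criteria are a positive multiple of the $(\G\xi_{H,k})^2$.

A node of depth less than $d$ is \emph{reachable} if it is obtained from the root by optimal cuts. The \emph{gap} $\Delta\in(0,1]$ is the smallest difference between the scores under $P$ of an optimal and a nonoptimal candidate at a reachable node, with $\Delta=1$ if there is no such pair. It is a function of $\Theta^{(V)}$. Exact ties are allowed in any number and do not reduce the gap.

\paragraph{Consistency of the path selection.}
We use the following assumptions, where $0<\kappa\le1/4$.
\begin{enumerate}
\item[(H1)] No marginal distribution of $\bX$ has an atom.
\item[(H2)] Every cell $H$ of order $d+1$ satisfies $\P(B\in H)\ge\kappa$.
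\item[(H3)] $\V[Y\mid B]\ge\kappa$ almost surely.
\end{enumerate}
Assumption (H2) involves at most $d+1$ variables at a time. It holds with $\kappa$ independent of $p$ for independent inputs, and for Gaussian inputs whose principal correlation submatrices of size at most $d+1$ have eigenvalues bounded away from zero. Assumption (H3) holds when $\eta$ stays away from $0$ and $1$.

\begin{theorem}\label{th1}
Assume (H1)--(H3), and set $\varepsilon=a/n+1/a$. There is a constant $C$, depending only on $(\kappa,q,d)$, such that for all $p$, \texttt{mtry}, $M$ and $a\le n$,
\begin{equation}\label{eq:var}
\sum_{\pa\in\Pi}\V[\hp(\pa)]\le C\Big(\frac1M+\frac an+\frac{\log(2p)}a\Big)
\end{equation}
and
\begin{equation}\label{eq:mse}
\E\max_{\pa\in\Pi}|\hp(\pa)-p^\star(\pa)|^2\le
C\Big(\frac1M+\varepsilon\log^3\Big(e+\frac1\varepsilon\Big)+\E\min\Big\{1,\frac{\log(2p)}{a\Delta^2}\Big\}\Big).
\end{equation}
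\end{theorem}

For instance, take a fixed distribution that satisfies (H1)--(H3), and add any number of independent continuous noise variables. Then $\kappa$ and $\Delta$ stay bounded away from zero. With $a$ of order $\sqrt{n\log(2p)}$ and $M\ge\sqrt n$, the frequencies are uniformly consistent as soon as $\log p=o(n)$.

For a fixed distribution, the logarithmic factor disappears and (H3) can be weakened. Call a cell $H$ \emph{pure} if $\P(Y=1\mid B\in H)\in\{0,1\}$.

\begin{theorem}\label{th2}
Assume (H1) and (H2), and that almost surely no reachable node is pure. There is a constant $C_P$, independent of $M$, $a$ and $n$, such that
\[
\E\sum_{\pa\in\Pi}|\hp(\pa)-p^\star(\pa)|^2\le C_P\Big(\frac1M+\frac an+\frac1a\Big).
\]
\end{theorem}

The density assumption (A3) of \citet{sirus} implies (H1) and (H2). Theorem \ref{th2} therefore contains their theorem, except when a reachable node is pure. Part (iii) of the next result shows that their conclusion can be false in that case.

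\begin{theorem}\label{th3}
Parts (i) and (ii) hold for both subsampling schemes.
\begin{enumerate}
\item[(i)] Let $\texttt{mtry}=p\ge2$, $q=2$, $d=1$ and $0<\delta\le1/4$. If $a\delta^2\le(\log p)/25$, there is a distribution satisfying (H1)--(H3) with $\kappa=3/16$ and $\Delta=\delta$, and a path with $p^\star(\pa)=1$ and $\E\hp(\pa)<3/4$.
\item[(ii)] Let $p=d=1$ and $q=3$. There are a distribution satisfying (H1)--(H3), a path $\pa$ and $c>0$ such that, for all $M\ge 1$ and $n\ge a\ge1/c$,
\[
\E|\hp(\pa)-p^\star(\pa)|^2\ge c\Big(\frac1M+\frac an+\frac1a\Big).
\]
\item[(iii)] Let $\texttt{mtry}=p=3$ and $q=d=2$, and let $\bX$ be standard Gaussian. Subsample without replacement, and let pure nodes be either left unsplit or split uniformly at random. There are a function $\eta$ and a path $\pa$ such that $\hat p_{M_n,n}(\pa)$ does not converge in probability to any constant when $M_n\to\infty$ and $\sqrt n\ll a_n\ll n$.
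\end{enumerate}
\end{theorem}

In the example of part (ii), the smallest root mean squared error is thus of order $n^{-1/4}$, and it is obtained for $a$ of order $\sqrt n$. The ordinary bootstrap, $a=n$, is inconsistent.

\begin{corollary}\label{cor1}
Fix a subsampling scheme and sequences $p_n\ge2$, $a_n\le n$ and $M_n$. Conditions \eqref{eq:exact} are equivalent to the following property. For every $q$, $d$ and $(\texttt{mtry}_n)$, and every sequence of distributions that satisfy (H1)--(H3) with $\kappa$ and $\Delta$ bounded away from zero,
\[
\max_{\pa\in\Pi}|\hat p_{M_n,n}(\pa)-p^\star(\pa)|\to0\quad\text{in probability.}
\]
\end{corollary}

\paragraph{Stability.}
Let $\pa^\star_{p_0}=\{\pa:p^\star(\pa)>p_0\}$. The first bound below is a finite-sample version of Corollary 1 of \citet{sirus}. The second needs no gap and no condition on $p_0$.

\begin{corollary}\label{cor2}
Assume (H1)--(H3), and let $v$ and $v^\star$ be the right-hand sides of \eqref{eq:var} and \eqref{eq:mse}. If $\gamma=\min_\pa|p^\star(\pa)-p_0|>0$, then $\P(\hat\pa_{M,n,p_0}\ne\pa^\star_{p_0})\le v^\star/\gamma^2$. Moreover, for every $u\in(0,1)$,
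\[
\int_u^1\P(\hat S_{M,n,p_0}\ne1)\,dp_0\le\sqrt{2^{d+3}v/u}.
\]
\end{corollary}

\paragraph{Proofs.}
The three theorems are proved in Appendices \ref{appA}, \ref{appB} and \ref{appC}. Here we outline the first proof and deduce the corollaries.

\begin{proof}[Sketch of proof of Theorem \ref{th1}]
We compare the CART tree with a Gibbs tree, which draws each cut with probability proportional to $\exp(\beta a\Lambda_{H,k}(Q_I))$. For every path, a single perturbation of the labels favors that path against all its competitors at once. An exchangeable pair turns this fact into a bound on near ties, from which the two trees differ with probability $O(\sqrt{\log(2p)/a})$. Next, replacing one observation affects each score through at most $d+1$ indices. The Gibbs weights average these effects instead of adding them, and the Efron--Stein inequality gives a total variance $O(a/n)$ for the Gibbs tree. For the bias, only tied competitors matter. If they are few, a central limit theorem applies. If they are many, the path is rare in both the empirical and the theoretical tree.
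\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Sufficiency follows from \eqref{eq:mse}. If $\log p_n/a_n\not\to0$, apply Theorem \ref{th3}(i) along a subsequence, with a small fixed $\delta$. Otherwise, add $p_n-1$ independent Gaussian variables to the example of Theorem \ref{th3}(ii), and take $\texttt{mtry}_n=p_n$. As shown at the end of Appendix \ref{appC2}, this changes the frequency by $o(1)$ in $L^2$. Consistency then forces $1/M_n+a_n/n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The first bound is Markov's inequality. For the second, let $\hp'$ denote the frequencies in the second run. A tree has at most $2^{d+1}$ paths, so at most $2^{d+2}/u$ paths have a frequency above $u$ in one of the two runs. If the lists differ at a threshold $p_0\ge u$, then $p_0$ lies between $\hp(\pa)$ and $\hp'(\pa)$ for one of these paths. By Cauchy--Schwarz, such thresholds form a set of measure at most $\sqrt{2^{d+2}/u}\,\|\hp-\hp'\|_2$. Finally, $\E\|\hp-\hp'\|_2^2\le2v$.
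\end{proof}

\section{Conclusion}\label{sec:ccl}

For nondegenerate distributions, the rule selection of SIRUS is stable whenever the number of trees diverges and $\log p\ll a\ll n$. Given a gap, these are exactly the conditions for consistency. The rate is sharp for a fixed distribution. We do not know whether the factor $\log^3(e+1/\varepsilon)$ in \eqref{eq:mse} can be removed, and we have not tried to optimize the dependence of the constants on $\kappa$, $q$ and $d$.

\appendix

\section{Proof of Theorem \ref{th1}}\label{appA}

Set $\lambda=\log(2p)$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $(\kappa,q,d)$ and may change from line to line. We write $Qf$ for the integral of $f$ under $Q$, and $\E_I$ for the expectation over $I$ given the data. Hoeffding's and Chernoff's bounds hold for both subsampling schemes \citep{hoeffding}. For the Efron--Stein inequality, Sudakov's minoration and Gaussian concentration, see \citet{blm}.

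\subsection{Notation and intermediate lemmas}

We condition on $\Theta^{(V)}$ unless stated otherwise. Let $\mathcal F$ be the class of the functions $\one_H(b)$ and $y\one_H(b)$, for cells $H$ of order $d$, and let $\|Q-P\|=\max_{f\in\mathcal F}|Qf-Pf|$. The score \eqref{eq:score} is the function $\sqrt{uv/(u+v)}\,(u'/u-v'/v)$ of four integrals $Qf$ with $f\in\mathcal F$. We replace this function by a fixed smooth, compactly supported function on $\R^4$ that agrees with it near $[\kappa/2,1]^2\times[0,1]^2$. The scores then have bounded derivatives everywhere. By (H2), they are unchanged when $\|Q-P\|\le\kappa/2$.

An \emph{oriented path} $\tau$ consists of nodes $H_1\supset\dots\supset H_{m+1}$ and candidates $k_1,\dots,k_m$, with $1\le m\le d$. Here $H_1$ is the root and $H_{\ell+1}$ is one of the two parts into which $k_\ell$ cuts $H_\ell$. A path corresponds to at most $2^dd!$ oriented paths. There are at most $e^{C\lambda}$ oriented paths, and $|\mathcal F|\le e^{C\lambda}$. The \emph{competitors} of $\tau$ are the pairs $\alpha=(\ell,k)$ where $\ell\le m$ and $k\ne k_\ell$ is a candidate at $H_\ell$. Put
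\[
W_\alpha(Q)=a\big(\Lambda_{H_\ell,k_\ell}(Q)-\Lambda_{H_\ell,k}(Q)\big),\qquad
W_\alpha=W_\alpha(Q_I),\qquad
\zeta_\alpha=\xi_{H_\ell,k_\ell}-\xi_{H_\ell,k}.
\]
Changing one entry of $I$ changes each $W_\alpha$ by at most $C$. Each $\zeta_\alpha$ is a centered affine combination, with bounded coefficients, of at most eight members of $\mathcal F$.

\begin{lemma}\label{l:dir}
If $k\ne k'$ are oriented cuts of a cell $H$ of order $d-1$, then $\V_P[\xi_{H,k}-\xi_{H,k'}]\ge4\kappa^3$. For every $\tau$ there is a function $\phi_\tau(z)$ such that $|\phi_\tau|\le C$, $P\phi_\tau=0$, and $P(\zeta_\alpha\phi_\tau)\ge c$ for all competitors $\alpha$ of $\tau$.
\end{lemma}

Call a list of indices \emph{$t$-regular} if, for all $f\in\mathcal F$ and all $\tau$, the averages over the list of $f(\hat Z_i)$, $\phi_\tau(Z_i)$ and $f(\hat Z_i)\phi_\tau(Z_i)$ are within $t$ of $Pf$, $0$ and $P(f\phi_\tau)$ respectively. Note that $\phi_\tau$ is always evaluated at the theoretical bins. Let $\mathcal E_t$ be the event that $(1,\dots,n)$ is $t$-regular.

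\begin{lemma}\label{l:reg}
For all $t>0$, $\P(\mathcal E_t^c)\le e^{C\lambda-cnt^2}$. On $\mathcal E_t$, the conditional probability given $\Dn$ that $I$ is not $2t$-regular is at most $e^{C\lambda-cat^2}$. In particular, $\P(\|Q_I-P\|>t)\le e^{C\lambda-cat^2}$.
\end{lemma}

Let $0<\beta\le1$. Given $(\Dn,I)$, the \emph{Gibbs tree} draws at each node $H$ a candidate $k$ with probability proportional to $\exp(\beta a\Lambda_{H,k}(Q_I))$. For a competitor $\alpha=(\ell,k)$ of $\tau$, let $w_\alpha$ be the probability of drawing $k$ at $H_\ell$. The probability that the Gibbs tree contains $\tau$, and the total weight of the competitors of $\tau$, are
\[
g_\tau=\prod_{\ell\le m}\Big(1+\sum_{k\ne k_\ell}e^{-\beta W_{(\ell,k)}}\Big)^{-1},\qquad R_\tau=\sum_\alpha w_\alpha.
\]
We have $\sum_\tau g_\tau\le2^{d+1}$ and $R_\tau\le d$. As functions of the vector $W=(W_\alpha)$,
\begin{equation}\label{eq:grad}
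\frac{\partial g_\tau}{\partial W_\alpha}=\beta g_\tau w_\alpha,
\qquad\text{and}\qquad
\log(g_\tau w_\alpha)\text{ is $(d+2)\beta$-Lipschitz for }\|\cdot\|_\infty.
\end{equation}
The next lemma says that near ties are rare. The one after it says that a change of one observation acts only through near ties.

\begin{lemma}\label{l:ties}
There are positive constants $\beta\le1$, $t_0\le\kappa/4$ and $c_0\le1/2$ such that, if $a/n\le c_0$ and $\lambda/a\le c_0$, then on $\mathcal E_{t_0}$,
\[
\sum_\tau\E_I[g_\tau R_\tau]\le C\sqrt{\lambda/a},\qquad
\sum_\tau\big(\E_I[g_\tau R_\tau]\big)^2\le C/a.
\]
\end{lemma}

\begin{lemma}\label{l:one}
Let $a\le n/2$. Let $g_\tau^\circ$ be the value of $g_\tau$ after a given observation is replaced by an independent copy and all quantiles are recomputed. Almost surely,
\[
\E_I[g_\tau-g_\tau^\circ]\le C\,\frac an\,\E_I[g_\tau R_\tau].
\]
\end{lemma}

Call $\tau$ \emph{optimal} if all its cuts are optimal, and in that case let $A_\tau=\{\alpha:W_\alpha(P)=0\}$ be its set of tied competitors. The theoretical tree contains only optimal oriented paths, and it contains such a $\tau$ with probability
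\[
\pi_\tau=\P(\G\zeta_\alpha>0\text{ for all }\alpha\in A_\tau).
\]

\begin{lemma}\label{l:clt}
Let $s=\log(e+1/\varepsilon)$. For every optimal $\tau$, the probabilities $\P(W_\alpha>0\ \forall\alpha\in A_\tau)$ and $\P(W_\alpha\ge0\ \forall\alpha\in A_\tau)$ are both within $Cs^{3/2}\sqrt\varepsilon$ of $\pi_\tau$.
\end{lemma}

\subsection{Proof of the two bounds}

\begin{proof}[Proof of \eqref{eq:var}]
Before conditioning on $\Theta^{(V)}$, the law of total variance gives
\[
\sum_\pa\V[\hp(\pa)]\le\frac{2^{d+1}}M+\sum_\pa\V[p_n(\pa)].
\]
By Jensen's inequality, it suffices to bound the last sum for each value of $\Theta^{(V)}$. This sum is at most $2^{d+1}$, so we may assume that $a/n\le c_0$ and $\lambda/a\le c_0$. After decreasing $c_0$, the first two probabilities in Lemma \ref{l:reg} are at most $e^{-ca}$ for $t=t_0$.

Let $\tilde p_n(\pa)$ be the probability, given $\Dn$, that the Gibbs tree contains $\pa$. Suppose that $I$ is $2t_0$-regular, so that $\|Q_I-P\|\le\kappa/2$. A candidate with Gibbs weight above $1/2$ is the unique maximizer of the score. Its score is positive, because it beats the opposite orientation, so CART chooses it. Hence, if the two trees differ, the Gibbs tree contains some $\tau$ with $R_\tau\ge1/2$. This has probability at most $2\sum_\tau g_\tau R_\tau$. By Lemma \ref{l:ties}, $\|p_n-\tilde p_n\|_1\le C\sqrt{\lambda/a}$ on $\mathcal E_{t_0}$. Since this norm is always at most $2^{d+2}$,
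\begin{equation}\label{eq:close}
\E\|p_n-\tilde p_n\|_2^2\le C\lambda/a.
\end{equation}
Next, apply the Efron--Stein inequality $\V[F]\le\sum_{i\le n}\E(F-F^{(i)})_+^2$ to $F=\E_Ig_\tau$, where $F^{(i)}$ is computed after resampling observation $i$. Lemmas \ref{l:one} and \ref{l:ties} give
\[
\sum_\pa\V[\tilde p_n(\pa)]\le C\sum_\tau\V[\E_Ig_\tau]
\le C\frac{a^2}n\,\E\sum_\tau\big(\E_I[g_\tau R_\tau]\big)^2
\le C\frac{a^2}n\Big(\frac1a+\P(\mathcal E_{t_0}^c)\Big)\le C\frac an.
\]
Together with \eqref{eq:close}, this proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mse}]
Orient each cut of the CART tree $T$ so that its empirical score is nonnegative. The scores are Lipschitz. Hence, for a small constant $c_1\le\kappa/2$, on the event $\|Q_I-P\|\le c_1\Delta$ every optimal candidate at a reachable node beats every nonoptimal one. On this event, $T$ contains only optimal oriented paths, and for each optimal $\tau$,
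\begin{equation}\label{eq:sand}
\{W_\alpha>0\ \forall\alpha\in A_\tau\}\subset\{\tau\in T\}\subset\{W_\alpha\ge0\ \forall\alpha\in A_\tau\}.
\end{equation}
By Lemma \ref{l:reg}, the event fails with probability at most $\min\{1,e^{C\lambda-ca\Delta^2}\}\le C\min\{1,\lambda/(a\Delta^2)\}$. Apply Lemma \ref{l:clt}, sum over the oriented paths that correspond to $\pa$, and average over $\Theta^{(V)}$. We obtain
\[
\max_\pa|\E\hp(\pa)-p^\star(\pa)|\le Cs^{3/2}\sqrt\varepsilon+C\,\E\min\{1,\lambda/(a\Delta^2)\}.
\]
Square this inequality and add \eqref{eq:var}, whose left-hand side is also bounded by a constant. The term $\min\{1,\lambda/a\}$ is absorbed because $\Delta\le1$.
\end{proof}

\subsection{Proofs of intermediate lemmas}

\begin{proof}[Proof of Lemma \ref{l:dir}]
Consider the stump
\begin{equation}\label{eq:stump}
\psi_{H,k}=\sqrt{\frac{P(H^+)P(H^-)}{P(H)}}\Big(\frac{\one_{H^+}}{P(H^+)}-\frac{\one_{H^-}}{P(H^-)}\Big).
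\end{equation}
It has mean $0$ and norm $1$ in $L^2(P)$, and $\sqrt\kappa\le|\psi_{H,k}|\le1/\sqrt\kappa$ on $H$. Differentiating \eqref{eq:score} shows that $\xi_{H,k}(b,y)$ is the sum of $y\psi_{H,k}(b)$ and a function of $b$. If $k\ne k'$, the two stumps have opposite signs on some cell of order $d+1$. By (H2),
\[
\|\psi_{H,k}-\psi_{H,k'}\|_{L^2(P)}^2\ge4\kappa^2,
\qquad\text{that is,}\qquad
\langle\psi_{H,k},\psi_{H,k'}\rangle\le1-2\kappa^2.
\]
Conditioning on $B$ and using (H3) gives the first claim.

For the second, write $\psi_\ell=\psi_{H_\ell,k_\ell}$ and set
\[
h=\sum_{\ell\le m}\kappa^{2\ell}\psi_\ell,\qquad
\phi_\tau(b,y)=h(b)\,\frac{y-\E[Y\mid B=b]}{\V[Y\mid B=b]},
\]
with $\phi_\tau=0$ where $\P(B=b)=0$. This function is bounded and centered. For $\alpha=(\ell,k)$, conditioning on $B$ gives $P(\zeta_\alpha\phi_\tau)=\langle\psi_\ell-\psi_{H_\ell,k},h\rangle$. If $i<\ell$, then $\psi_i$ is constant on $H_\ell$ and is orthogonal to both stumps. If $i>\ell$, then $\langle\psi_\ell,\psi_i\rangle=0$ for the same reason, and $|\langle\psi_{H_\ell,k},\psi_i\rangle|\le1$. Since $\kappa\le1/4$,
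\[
P(\zeta_\alpha\phi_\tau)\ge2\kappa^{2\ell+2}-\sum_{i>\ell}\kappa^{2i}\ge\kappa^{2d+2}/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reg}]
For a cut $(j,r)$, the sets $\{i:\hat B_i^{(j)}\le r\}$ and $\{i:B_i^{(j)}\le r\}$ are nested. By (H1), the first has $\lceil nr/q\rceil-1$ elements almost surely, and the size $N_{j,r}$ of the second is binomial with parameters $n$ and $r/q$. Their symmetric difference thus has at most
\begin{equation}\label{eq:mis}
1+|N_{j,r}-nr/q|
\end{equation}
elements. A function $f\in\mathcal F$ involves at most $d$ cuts. By Hoeffding's inequality, the proportion $\nu_f$ of indices with $f(\hat Z_i)\ne f(Z_i)$ therefore satisfies
\begin{equation}\label{eq:nu}
\P(\nu_f>t)\le Ce^{-cnt^2}\qquad\text{for all }t>0.
\end{equation}
Up to an error $C\nu_f$, the averages that define $\mathcal E_t$ are averages of bounded i.i.d.\ variables with the stated means. Hoeffding's inequality and a union bound give the first claim. The same two steps, given the data, give the second. The third follows since $a\le n$.
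\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ties}]
Fix data in $\mathcal E_{t_0}$ and an oriented path $\tau$, and drop the index $\tau$. Let
\[
\bar\phi(I)=\frac1a\sum_{i\le a}\phi(Z_{I_i})-\frac1n\sum_{i\le n}\phi(Z_i).
\]
Choose a position $U$ uniformly in $\{1,\dots,a\}$, and replace $I_U$ by an index $J$ drawn from its conditional law given the other entries. This gives a list $I'$ such that $(I,I')$ is exchangeable. Primes denote quantities computed from $I'$. Put
\[
D=\phi(Z_J)-\phi(Z_{I_U})=a\big(\bar\phi(I')-\bar\phi(I)\big).
\]
Then $\E[D\mid I]=-\rho\bar\phi(I)$, where $\rho=1$ with replacement and $\rho=n/(n-a+1)\le2$ without. By exchangeability,
\begin{equation}\label{eq:stein}
\E[(g'-g)D]=-2\E[gD]=2\rho\,\E_I[g\bar\phi].
\end{equation}

We now bound the left-hand side from below. Since $\|W'-W\|_\infty\le C$, integrating \eqref{eq:grad} along the segment from $W$ to $W'$ gives
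\[
g'-g=\beta\sum_\alpha gw_\alpha\big(W'_\alpha-W_\alpha+O(\beta)\big).
\]
Suppose that $I$ is $2t_0$-regular. Taylor's formula gives
\[
W'_\alpha-W_\alpha=\zeta_\alpha(\hat Z_J)-\zeta_\alpha(\hat Z_{I_U})+O(t_0+1/a).
\]
Given $I$, the law of $(I_U,J)$ is within $a/n$ in total variation of the product of the empirical law of $I$ and the uniform law on $\{1,\dots,n\}$. Expanding the product with $D$, and using the regularity of both lists, we get
\[
\E[(W'_\alpha-W_\alpha)D\mid I]=2P(\zeta_\alpha\phi)+O(t_0+1/a+a/n).
\]
The implicit constants in these three displays do not depend on $\beta$, $t_0$ or $c_0$, and $1/a\le c_0/\log 2$. By Lemma \ref{l:dir}, we can thus fix $\beta$ and $t_0$, and take $c_0$ small, so that $\E[(g'-g)D\mid I]\ge c\,gR$ for every $2t_0$-regular $I$. For other lists, both $(g'-g)D$ and $gR$ are bounded. Lemma \ref{l:reg} and \eqref{eq:stein} now yield, for every $\tau$,
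\begin{equation}\label{eq:key}
\E_I[g_\tau R_\tau]\le C\,\E_I\big[g_\tau|\bar\phi_\tau|\big]+e^{C\lambda-ca}.
\end{equation}
After decreasing $c_0$, the last terms add up over $\tau$ to at most $e^{-ca}$. Hoeffding's inequality gives $\E_I\max_\tau|\bar\phi_\tau|\le C\sqrt{\lambda/a}$ and $\E_I\bar\phi_\tau^2\le C/a$. Since $\sum_\tau g_\tau\le2^{d+1}$, summing \eqref{eq:key} proves the first bound. For the second, Cauchy--Schwarz and $g_\tau^2\le g_\tau$ give $(\E_I[g_\tau|\bar\phi_\tau|])^2\le(C/a)\E_Ig_\tau$, and we sum again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:one}]
Let $i_0$ be the replaced index. A cut $(j,r)$ sends to the left the $\lceil nr/q\rceil-1$ smallest values of variable $j$. Among the $n-1$ unchanged observations, those sent to the left form an initial segment of their ordering, and its length changes by at most one. So at most one index other than $i_0$ changes side.

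Each $W_\alpha$ involves at most $d+1$ cuts. Hence there is a set $J_\alpha$ of at most $d+2$ indices, which does not depend on $I$, such that
\[
|W_\alpha^\circ-W_\alpha|\le C_1N_\alpha,\qquad N_\alpha=\#\{i\le a:I_i\in J_\alpha\}.
\]
Put $x=\sum_\alpha w_\alpha(e^{C_1N_\alpha}-1)$. Since $\beta\le1$,
\[
\frac{g_\tau}{g_\tau^\circ}
=\prod_{\ell\le m}\Big(1+\sum_{k\ne k_\ell}w_{(\ell,k)}\big(e^{-\beta(W^\circ_{(\ell,k)}-W_{(\ell,k)})}-1\big)\Big)\le e^x,
\]
and therefore $g_\tau-g_\tau^\circ\le g_\tau x$.

Fix $\alpha$ and let $F=g_\tau w_\alpha$. By \eqref{eq:grad}, changing one entry of $I$ multiplies $F$ by at most a constant. Given the other entries $I_{-i}$, the index $I_i$ is uniform on at least $n/2$ values. Hence
\[
\E_I[F\one_{I_i\in J_\alpha}\mid I_{-i}]\le\frac Cn\,\E_I[F\mid I_{-i}].
\]
By induction, $\E_I[F\prod_{i\in S}\one_{I_i\in J_\alpha}]\le(C/n)^{|S|}\E_IF$ for every set $S$ of positions. Expanding $e^{C_1N_\alpha}=\prod_{i\le a}(1+(e^{C_1}-1)\one_{I_i\in J_\alpha})$ gives
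\[
\E_I\big[F(e^{C_1N_\alpha}-1)\big]\le\big((1+C/n)^a-1\big)\E_IF\le C\frac an\,\E_IF.
\]
It remains to sum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:clt}]
We use two known facts. Let $S$ be the normalized sum of $a$ i.i.d.\ centered vectors in $\R^K$ whose coordinates have variance $1$ and are bounded by $b$. Let $S^\star$ be centered Gaussian with the same covariance, which may be singular. Then, for all $u\in\R$, $t>0$ and every rectangle $\mathcal R$,
\begin{align}
|\P(S\in\mathcal R)-\P(S^\star\in\mathcal R)|&\le Cb\,a^{-1/2}\log^{3/2}(eK),\label{eq:cckk}\\
\P(u<\max_jS_j^\star\le u+t)&\le t\,(\sqrt{2\log K}+2).\label{eq:naz}
\end{align}
The first is due to \citet{cckk26}. The second is Nazarov's inequality \citep[Proposition 3.1]{cckk23}.

\emph{Few competitors.} Fix a constant $C_2$ and let $K=\lceil e^{C_2s}\rceil$. We first prove the statement with $A_\tau$ replaced, in all three probabilities, by any subset $A$ with $|A|\le dK$. The corresponding $W_\alpha$ involve at most $8dK$ functions $f\in\mathcal F$. Let $f$ be one of them and let $x=(C_2+1)s$.

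By \eqref{eq:nu}, $\nu_f\le C\sqrt{x/n}$ with probability at least $1-Ce^{-x}$. By Chernoff's bound given the data, the number of positions with $f(\hat Z_{I_i})\ne f(Z_{I_i})$ is at most $2a\nu_f+x$ with probability at least $1-e^{-x}$.

Define $Z'_i=Z_{I_i}$ if the index $I_i$ appears for the first time at position $i$, and let $Z_i'$ be a fresh copy of $Z$ otherwise. The $Z_i'$ are i.i.d.\ with law $P$. Let $P_a$ be their empirical law. Without replacement nothing has been changed. With replacement, let $N_j$ be the multiplicity of $j$ in $I$. Given $I$, the sum $\sum_i(f(Z_{I_i})-f(Z'_i))$ is a centered linear combination of independent variables in $[0,1]$. Its squared coefficients add up to
\[
\sum_jN_j(N_j-1)\le2\sum_j(N_j-1)_++\sum_jN_j(N_j-1)(N_j-2).
\]
The first sum on the right is dominated by a binomial variable with parameters $a$ and $a/n$. It is thus at most $2a^2/n+x$ with probability at least $1-e^{-x}$. The second has mean at most $a^3/n^2$, so it is at most $a^2/n$ outside an event of probability at most $a/n$ that does not depend on $f$. We then apply Hoeffding's inequality given $I$.

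Since $Ke^{-x}\le2\varepsilon$, a union bound shows that, with probability at least $1-C\varepsilon$, all the functions involved satisfy
\[
a|Q_If-P_af|\le C\big(a\sqrt{x/n}+x\big),\qquad |P_af-Pf|\le\sqrt{x/a}.
\]
As $W_\alpha(P)=0$, Taylor's formula gives on this event
\[
\max_{\alpha\in A}\big|W_\alpha/\sqrt a-\sqrt a\,P_a\zeta_\alpha\big|\le Cs\sqrt\varepsilon.
\]
The $\zeta_\alpha$ are bounded, and their variances are bounded below by Lemma \ref{l:dir}. After standardizing them, \eqref{eq:cckk} and \eqref{eq:naz} give the error $Cs^{3/2}\sqrt\varepsilon$, for strict as well as weak inequalities.

\emph{Many competitors.} If $|A_\tau|>dK$, choose a set $A$ of $K$ tied competitors at the same level. By Lemma \ref{l:dir}, the variables $\G\zeta_\alpha$, $\alpha\in A$, are at mutual $L^2$ distance at least $2\kappa^{3/2}$. Sudakov's minoration gives $\E\max_{\alpha\in A}(-\G\zeta_\alpha)\ge c\sqrt{\log K}$. Their variances are bounded, so Gaussian concentration gives
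\[
\P(\G\zeta_\alpha\ge0\ \forall\alpha\in A)\le K^{-c},
\]
where $c$ does not depend on $C_2$. Choose $C_2=1/c$, so that this probability is at most $\varepsilon$. Then $\pi_\tau\le\varepsilon$. By the first part, applied to $A$, the two probabilities in the lemma are at most $Cs^{3/2}\sqrt\varepsilon$.
\end{proof}

The recent bound \eqref{eq:cckk} is used only here, and only for the rate. The earlier bound $C_b(\log^5(eKa)/a)^{1/4}$ \citep[Theorem 3.1]{cckk23} would add a term $Ca^{-1/2}\log^{5/2}(ea)$ to \eqref{eq:mse}, which is enough for Corollary \ref{cor1}.

\section{Proof of Theorem \ref{th2}}\label{appB}

We keep the notation of Appendix \ref{appA}, but constants may now depend on $P$. There are finitely many paths and values of $\Theta^{(V)}$, so $\Delta\ge c$. The inclusions \eqref{eq:sand} did not use (H3).

\paragraph{Ties are nondegenerate.}
Let $k\ne k'$ be optimal at a reachable node $H$, and let $\mu\in(0,1)$ be the mean of $Y$ on $H$. The two stumps have opposite signs on a cell $H'\subset H$, and $P(H')>0$ by (H2).

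If the optimal score is zero, then $\xi_{H,k}-\xi_{H,k'}=(y-\mu)(\psi_{H,k}-\psi_{H,k'})$, which does not vanish on $H'$. Suppose instead that it equals $\Lambda>0$. Let $\mu_k(b)$ be the mean of $Y$ on the part of $H$, cut by $k$, that contains $b$. A squared score is a difference of two residual sums of squares, and differentiating it gives
\[
2\Lambda(\xi_{H,k}-\xi_{H,k'})=\big((y-\mu_{k'})^2-(y-\mu_k)^2\big)\one_H=(\mu_k-\mu_{k'})(2y-\mu_k-\mu_{k'})\one_H.
\]
On $H'$, the values $\mu_k$ and $\mu_{k'}$ lie strictly on opposite sides of $\mu$. So $\mu_k\ne\mu_{k'}$ and $0<\mu_k+\mu_{k'}<2$, and neither factor vanishes for $y\in\{0,1\}$. In both cases the centered function $\xi_{H,k}-\xi_{H,k'}$ has positive variance.

\paragraph{Coupling with an independent sample.}
View measures as vectors of $\R^{2q^p}$, with Euclidean norm $|\cdot|$. Let $P_n$ be the empirical law of the $Z_i$, let $\nu$ be the proportion of indices with $\hat B_i\ne B_i$, and put $\rho_n=\nu+|P_n-P|$. By \eqref{eq:mis}, $\E\rho_n^2\le C/n$. We will prove that, almost surely,
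\begin{equation}\label{eq:cond}
|p_n(\pa)-p^\star(\pa)|\le C\big(\sqrt a\,\rho_n+a/n+1/\sqrt a\big).
\end{equation}
The theorem follows by squaring and adding the Monte Carlo variance, which is at most $1/M$. We may assume that $\nu\le1/2$.

Condition on $\Dn$, on $\Theta^{(V)}$, and on the set of positions of $I$ that hold a wrongly binned observation. Let $N$ be the number of these positions, so that $\E_IN=a\nu$. The other $a-N$ entries form a uniform sample from the correctly binned observations, of which there are at least $n/2$. The empirical law $P'$ of these observations is carried by the support of $P$, and $|P'-P|\le C\rho_n$.

For an urn of $n'$ balls in $c'$ colors, the laws of $a'$ draws with and without replacement are within $2c'a'/n'$ in total variation \citep[Theorem 4]{df}. By Pinsker's inequality, the laws of $a'$ independent draws from $P'$ and from $P$ are within $\sqrt{a'\chi^2(P',P)}\le C\sqrt{a'}\rho_n$. We fill the $N$ remaining positions with fresh draws from $P$. Thus, at a cost $C(a/n+\sqrt a\rho_n)$ in probability, we may assume that
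\[
a|Q_I-P_a|\le2N,
\]
where, under our conditioning, $P_a$ is the empirical law of $a$ independent draws from $P$.

\paragraph{Gaussian approximation.}
Let $V=\sqrt a(P_a-P)$. By Markov's inequality, $\|Q_I-P\|>c_1\Delta$ has probability at most $C(1+N)/\sqrt a$. For an optimal $\tau$ and $\alpha\in A_\tau$, Taylor's formula gives
\[
|W_\alpha/\sqrt a-V\zeta_\alpha|\le C_3(|V|^2+N)/\sqrt a.
\]
Hence $W_\alpha$ and $V\zeta_\alpha$ have the same nonzero sign when $V$ lies in one of the two disjoint sets
\[
\mathcal K_\pm=\big\{v:\pm v\zeta_\alpha>C_3(|v|^2+N)/\sqrt a\big\}.
\]
These sets are convex. On the linear span of its support, the law of $V$ is within $C/\sqrt a$ of that of its Gaussian limit $V^\star$, uniformly over convex sets \citep{bentkus}.

The variable $u=V^\star\zeta_\alpha$ has a bounded density by the first step. Write $V^\star=u\,e+V'$, where $e$ is a fixed vector and $V'$ is independent of $u$. Outside $\mathcal K_+\cup\mathcal K_-$ we have $|u|\le C(u^2+|V'|^2+N)/\sqrt a$. So either $|u|\ge c\sqrt a$ or $|u|\le C(|V'|^2+N)/\sqrt a$. This has probability at most $C(1+N)/\sqrt a$, and the same bound follows for $V$.

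Finally, the cone $\{v:v\zeta_\alpha>0\ \forall\alpha\in A_\tau\}$ is convex and has Gaussian probability $\pi_\tau$. By \eqref{eq:sand}, the conditional probability of $\{\tau\in T\}$ is within $C(1+N)/\sqrt a$ of $\pi_\tau$, plus the cost of the coupling. The same holds with $0$ in place of $\pi_\tau$ if $\tau$ is not optimal. Averaging over $N$ and $\Theta^{(V)}$ gives \eqref{eq:cond}. \qed

\section{Proof of Theorem \ref{th3}}\label{appC}

In the three examples, $\bX$ is standard Gaussian.

\subsection{Proof of part (i)}

Let $\P_0$ correspond to $\eta=1/2$, and $\P_j$ to $\eta(\mathbf x)=1/2+\delta\,\mathrm{sign}(x^{(j)})$. Under $\P_j$, the scores are $\pm\delta$ for variable $j$ and $0$ for the others. So $\Delta=\delta$, and $\pa_j=\{(j,1,L)\}$ has $p^\star(\pa_j)=1$. The assumptions hold with $\kappa=3/16$.

Choose $j$ such that $\P_0(\pa_j\in T)\le1/p$. The tree is a function of $\Theta$, of the inputs, and of at most $a$ labels. The Kullback--Leibler divergence of its law under $\P_j$ from its law under $\P_0$ is therefore at most $4a\delta^2$. If $\P_j(\pa_j\in T)\ge3/4$, the data processing inequality gives
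\[
4a\delta^2\ge\frac34\log\frac{3p}4+\frac14\log\frac{p}{4(p-1)}\ge\frac{\log p}6.
\]
This contradicts $a\delta^2\le(\log p)/25$. \qed

\subsection{Proof of part (ii)}\label{appC2}

Let $\mu=1/\pi$, and let $\eta$ take the values $\mu+\delta$, $\mu$ and $\mu-\delta$ on the three bins. The small number $\delta>0$ is chosen below. Orient the two cuts with the left part first. Both have score $\delta/\sqrt2$, so they are tied, and $\pa=\{(1,1,L)\}$ has $p^\star(\pa)=1/2$.

Let $F(Q)$ be the score of the first cut minus that of the second, and let $W=aF(Q_I)$. Let $\psi_Q$ be the difference of the two stumps \eqref{eq:stump}, computed under $Q$. It depends only on the masses of the bins and has mean zero under $Q$. When these masses are close to $1/3$,
\begin{equation}\label{eq:F}
F(Q)=Q[y\psi_Q]=\sum_{b=1}^3\psi_Q(b)\,Q[(y-\mu)\one_{\{b\}}],\qquad \psi_P=(1,-2,1)/\sqrt2.
\end{equation}
By \eqref{eq:sand}, $\{W>0\}\subset\{\pa\in T\}\subset\{W\ge0\}$ outside an event of probability at most $Ce^{-ca}$. Write $\bar p=\E\hp(\pa)$ and $\mathrm{MSE}=\E(\hp(\pa)-1/2)^2$. We bound the MSE below by each of the three terms.

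\paragraph{The term $1/M$.}
The law of total variance gives $\mathrm{MSE}\ge\bar p(1-\bar p)/M+(\bar p-1/2)^2\ge1/(4M)$.

\paragraph{The term $a/n$.}
Let $\Sigma=\sum_{j\le n}\psi_P(\hat B_j)(Y_j-\eta(\bX_j))$, and let $\Sigma_I$ be the same sum over the distinct indices of $I$. Given $\mathcal G=\sigma(\bX_1,\dots,\bX_n,\Theta)$, the terms are independent and centered, and the tree does not depend on the labels outside $I$. Hence
\[
\E\Sigma=0,\qquad \E\Sigma^2\le Cn,\qquad \E[p_n(\pa)\Sigma]=\E[\one_{\pa\in T}\Sigma_I].
\]
Consider any sequence of pairs $(a,n)$ with $a\to\infty$ and $a\le n$, and let $N_j$ be the multiplicities in $I$. On a $\mathcal G$-measurable event of probability tending to one, $\psi_{Q_I}$ is close to $\psi_P$ and $W=\sum_jN_j\psi_{Q_I}(\hat B_j)Y_j$.

Given $\mathcal G$, let $m_n$ and $\sigma_n^2$ be the mean and variance of $W/\sqrt a$, and let $\gamma_n$ be its covariance with $\Sigma_I/\sqrt a$. Since $\sum_jN_j=a$, we have $\sigma_n\ge c$ and $\gamma_n\ge c$ on this event. Since $\E\sum_jN_j^3\le Ca$, we have $\sigma_n=O_\P(1)$, and Lyapunov's condition holds in probability. Also $m_n=O_\P(1)$, because $W/\sqrt a=O_\P(1)$ by Lemma \ref{l:reg}.

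Apply the bivariate central limit theorem given $\mathcal G$. It shows that $\P(W=0)\to0$, and, since $\E[\Sigma_I^2\mid\mathcal G]\le Ca$, that
\[
\frac1{\sqrt a}\,\E[\one_{\pa\in T}\Sigma_I\mid\mathcal G]=\frac{\gamma_n}{\sigma_n}\,\Phi'\Big(\frac{m_n}{\sigma_n}\Big)+o_\P(1),
\]
where $\Phi$ is the standard normal distribution function. The left-hand side is bounded, and the leading term is bounded away from zero in probability. The expectation thus has a positive lower limit along every such sequence. It follows that $\E[p_n(\pa)\Sigma]\ge c\sqrt a$ for all large $a$ and all $n\ge a$. By Cauchy--Schwarz, $\mathrm{MSE}\ge\V[p_n(\pa)]\ge ca/n$.

\paragraph{The term $1/a$.}
Let $P_a$ be the empirical law of $Z_1,\dots,Z_a$. Let $\zeta(z)$ and $\chi(z,z')$ be the first and second derivatives of $F$ at $P$ in the directions $\delta_z-P$ and $\delta_{z'}-P$. By Taylor's formula and Hoeffding's inequality, with probability $1-O(1/a)$,
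\[
F(P_a)=U_a+\frac{\E\chi(Z,Z)}{2a}+O\Big(\frac{\log^{3/2}a}{a^{3/2}}\Big),\qquad
U_a=P_a\zeta+\frac1{a(a-1)}\sum_{i<j}\chi(Z_i,Z_j).
\]
Put $\sigma^2=P\zeta^2$ and $\gamma_3=P\zeta^3+3\E[\zeta(Z_1)\zeta(Z_2)\chi(Z_1,Z_2)]$. The kernel $\chi$ is bounded, symmetric and degenerate. If $\zeta(Z)$ is nonlattice, the one-term Edgeworth expansion for U-statistics \citep{jing} states that, uniformly in $x$,
\[
\P(\sqrt a\,U_a\le\sigma x)=\Phi(x)+\frac{\gamma_3(1-x^2)\Phi'(x)}{6\sigma^3\sqrt a}+o(a^{-1/2}).
\]
Both $\P(F(P_a)>0)$ and $\P(F(P_a)\ge0)$ are then equal to
\[
\frac12-\frac{\Phi'(0)\,\Gamma(\delta)}{\sqrt a}+o(a^{-1/2}),\qquad
\Gamma(\delta)=\frac{\gamma_3}{6\sigma^3}-\frac{\E\chi(Z,Z)}{2\sigma}.
\]

The function $\Gamma$ is continuous at $\delta=0$. There, $Y$ is independent of $B$, and \eqref{eq:F} gives
\[
\zeta(z)=(y-\mu)\psi_P(b),\qquad \chi(z,z')=(y-\mu)e(b,b')+(y'-\mu)e(b',b)
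\]
for some function $e$. So both expectations that involve $\chi$ vanish, whereas $P\zeta^3=-\mu(1-\mu)(1-2\mu)/\sqrt2\ne0$. Hence $\Gamma(\delta)\ne0$ for small $\delta$.

For general $\delta$, \eqref{eq:F} gives $\zeta(b,y)=(y-\mu)\psi_P(b)+\delta e_1(b)$, where $e_1$ does not depend on $\delta$. Thus
\[
\frac{\zeta(1,0)-\zeta(2,0)}{\zeta(1,1)-\zeta(1,0)}=-3\mu+\sqrt2\,\delta\,\big(e_1(1)-e_1(2)\big).
\]
As $\mu$ is irrational, this ratio is irrational for all but countably many $\delta$, and then $\zeta(Z)$ is nonlattice. We fix such a $\delta>0$, small enough that $\Gamma(\delta)\ne0$.

Here $P$ has full support. The two total variation bounds of Appendix \ref{appB} can therefore be applied directly to the urn $\{\hat Z_1,\dots,\hat Z_n\}$. They show that the laws of $Q_I$ and $P_a$ are within $C\sqrt{a/n}$. For large $a$, we get $|\bar p-1/2|\ge c/\sqrt a-C\sqrt{a/n}$. Hence
\[
1/a\le C\big((\bar p-1/2)^2+a/n\big)\le C\cdot\mathrm{MSE}.
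\]
This proves part (ii). \qed

\paragraph{Adding noise variables.}
For Corollary \ref{cor1}, add $p_n-1$ independent Gaussian variables, with $\texttt{mtry}=p_n$ and $\log p_n/a_n\to0$. The gap is $\delta/\sqrt2$, and the optimal cuts and the variable $W$ are unchanged. By Lemma \ref{l:reg}, \eqref{eq:sand} and $\P(W=0)\to0$, we have $\one_{\pa\in T}=\one_{W>0}$ with probability tending to one, with or without the added variables. The two frequencies thus differ by $o(1)$ in $L^1$, and hence in $L^2$.

\subsection{Proof of part (iii)}

Let $\eta(\mathbf x)=0$ if $x^{(1)}<0$. If $x^{(1)}\ge0$, let $\eta(\mathbf x)=1/2$ when $x^{(2)}<0$, and $\eta(\mathbf x)=1$ otherwise. Let $\pa=\{(1,1,L),(2,1,L)\}$. At the root, the three variables have absolute scores $3/8$, $1/8$ and $0$. So the root is cut along the first variable with probability tending to one. The cut is at the empirical median $\hat q$, and $\sqrt n\,\hat q$ converges to a nondegenerate centered Gaussian variable.

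On $\{\hat q\le0\}$ the left child is pure, so $p_n(\pa)\le1/2+o_\P(1)$.

On $\{\hat q>0\}$, the number of subsampled points with $0\le X^{(1)}<\hat q$ tends to infinity in probability, because $a_n/\sqrt n\to\infty$. Let $\bar Y$ be the mean label in the left child. For a cut of this child, let $u$ be the proportion of its points sent to the left, and $v$ the proportion of its points with label $1$ sent to the left. The CART criterion is
\[
\bar Y^2\,\frac{(v-u)^2}{u(1-u)}.
\]
Condition on $I$ and on the first coordinates. The other two empirical medians tend to zero. By the Glivenko--Cantelli theorem, $(u,v)$ therefore tends in probability to $(1/2,1/3)$ for the second variable, and to $(1/2,1/2)$ for the third. The second variable is chosen with probability tending to one, so $p_n(\pa)=1-o_\P(1)$ on $\{\hat q>0\}$.

Both events have probability tending to $1/2$, and $\hat p_{M_n,n}(\pa)-p_n(\pa)\to0$ in probability. Hence $\hat p_{M_n,n}(\pa)$ has no constant limit. \qed

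\end{document}
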